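# The Exact Price of Convexity in Structure Learning of Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. samples are needed to recover the graph of a bounded-degree Ising model with $p$ nodes, width $\lambda$ and minimum edge weight $\eta$. The standard estimators solve one convex problem per node. Dedieu, Lázaro-Gredilla and George proposed an L0-L2 constraint instead, but their guarantee has the same order as the L1 guarantees, which leaves open whether convexity costs anything. We prove that in high dimension it costs a factor $e^{2\lambda}$.

(a) Nodewise logistic regression and interaction screening need $\Omega(e^{6\lambda}\eta^{-2}\log p)$ samples under *every* convex regularizer that yields sparse solutions. The bound survives oracle tuning on a grid, reweighting, refitting and thresholding. It also covers greedy and hard-thresholding algorithms.

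(b) The L1 penalty attains this bound for both losses.

(c) The L0-L2 estimators need only $O(e^{4\lambda}\eta^{-2}\log p)$ samples, which is optimal, and they do not use $\eta$.

## 1 Introduction

Ising models are the basic graphical models for binary data. A symmetric matrix $W^*\in\mathbb R^{p\times p}$ with zero diagonal defines the distribution

$$P(z)\propto\exp\left(\tfrac12 z^TW^*z\right),\qquad z\in\{-1,1\}^p .$$

Its graph joins $i$ and $j$ when $W^*_{ij}\ne0$. Let $\mathcal W=\mathcal W(p,k,\lambda,\eta)$ be the class of such matrices in which every row has at most $k$ non-zero entries and L1 norm at most $\lambda$, and every non-zero entry has absolute value at least $\eta$. The parameter $\lambda$ is called the width.

The task is to find the graph from $n$ independent samples. In the worst case $n$ must be exponential in $\lambda$ (Santhanam and Wainwright 2012), and the best guarantees have the form $e^{c\lambda}\log p$ up to polynomial factors. At low temperature, methods are therefore ranked by their exponent $c$. We recall the two families that we compare.

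**Notation:** At a node $j$, let $y\in\{-1,1\}^n$ hold the observations of that node. Let $X$ be the matrix whose columns $x_\ell$, $\ell\neq j$, hold the observations of the other nodes, and let $w^*$ be row $j$ of $W^*$ without its diagonal entry. Set

$$f(w)=\frac1n\sum_{i=1}^n\phi\big(y_i(Xw)_i\big).$$

Logistic regression (LR) uses $\phi(t)=\log(1+e^{-2t})$, and the interaction screening estimator (ISE) uses $\phi(t)=e^{-t}$. We write $\nu$ for the uniform measure on $\{-1,1\}^n$. Constants $C$ are absolute, and $c_k,C_k>0$ depend only on $k$. Throughout, $\lambda\ge1$ and $0<\eta\le1/4$.

**Method 1: L1 estimators.** These solve, at each node,

$$\min_w\ f(w)+\mu\|w\|_1\qquad\text{or}\qquad\min_{\|w\|_1\le\lambda}f(w).\tag{1}$$

The support of the penalized LR solution (Ravikumar, Wainwright, and Lafferty 2010) can be wrong at low temperature (Bento and Montanari 2009), so the estimates are thresholded at $\eta/2$. The best exponents known to us are then $8$ for LR (Lokhov et al. 2018; Rigollet and Hütter 2017; see also Wu, Sanghavi, and Dimakis 2019) and $6$ for ISE (Vuffray et al. 2016).

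**Method 2: L0-L2 estimators.** Dedieu, Lázaro-Gredilla, and George (2021) replace (1) by

$$\hat w(s)\in\operatorname{argmin}\{f(w):\ \|w\|_0\le s,\ \|w\|_2\le\theta\}.\tag{2}$$

They approximate (2) by a discrete first order (DFO) algorithm, a projected gradient method started from an L1 solution. Their experiments favor the cardinality constraint. Their theorems have exponent $8$ and replace $\log p$ by $\log(p/\sqrt k)$, which saves at most a factor two.

**What this paper is about:** Upper bounds alone cannot show that one method needs fewer samples than another. We prove matching upper and lower bounds for both methods: the exponent is $6$ for (1) and $4$ for (2). Our main result is that no other sparse convex relaxation of (2) closes the gap. Section 2 defines the procedures covered and states the structural fact behind the lower bound. Section 3 gives the sample complexities. The proofs are in the Supplementary Materials.

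## 2 Convex and Cardinality Constrained Estimators

### 2.1 Convex-Greedy Procedures

Call a loss $L:\mathbb R^n\to\mathbb R$ *regular* if it is convex and differentiable and its gradient always has at least $4\log p$ non-zero coordinates. The LR loss, the ISE loss and the logarithm of the ISE loss are regular when computed on at least $4\log p$ of the samples.

**Definition 1.** A *convex-greedy procedure* at node $j$ keeps a set $S_j$ of candidate neighbors, initially empty, and a transcript, initially $y$. It makes finitely many steps, each chosen as an arbitrary function of the transcript.

- A *convex step* chooses a regular loss $L$ and any proper convex $R:\mathbb R^{p-1}\to\mathbb R\cup\{\infty\}$. It computes a minimizer of $L(Xw)+R(w)$ and adds its support to $S_j$.
- A *greedy step* chooses any score $F:\{-1,1\}^n\to\mathbb R$. It adds to $S_j$ the index $\ell\notin S_j$ maximizing $F(x_\ell)$.

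The result of the step and the columns of the new candidates are appended to the transcript. Ties go to the least element in a fixed total order, which is assumed to exist.

The final graph may be chosen in any way, even by an oracle, provided each of its edges $\{i,j\}$ has $i\in S_j$ or $j\in S_i$.

**Examples:** One convex step covers (1), the elastic net, the sorted L1 norm, and the convex hull of the constraint set in (2). Several steps cover reweighted L1 schemes. Any data-dependent choice from a fixed list of tuning parameters is covered by running the whole list. Refitting, symmetrizing and thresholding belong to the final choice of graph.

Greedy steps cover the selection rules of Jalali, Johnson, and Ravikumar (2011) and Bresler (2015). A DFO iteration with cardinality $s$ needs only the $s$ largest absolute gradient entries outside $S_j$, so it takes $s$ greedy steps. The L1-initialized DFO algorithm is thus covered once its step size is rounded to a fixed grid.

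For (1), with $\mu>0$ in the penalized form, the lexicographically least minimizer has at most $n+1$ non-zero entries. Otherwise some $\Delta\neq0$ on its support would satisfy $X\Delta=0$ and $\langle\operatorname{sign}w,\Delta\rangle=0$, and $w\pm t\Delta$ would both be minimizers for small $t$.

### 2.2 Convex Problems Examine One Column at a Time

Problem (2) can select a pair of columns that are useful only together. The next result shows that a sparse convex problem cannot, even when its regularizer is neither separable nor symmetric.

**Proposition 1.** *Consider a convex-greedy procedure at node $j$ with at most $T$ convex steps. Let $A\not\ni j$ be a set of $m$ nodes, and fix all columns outside $A$. Let $q$ be the probability that $S_j$ meets $A$ when the columns in $A$ are independent with law $\nu$. Then there is a set $B\subset\{-1,1\}^n$ with*

$$\nu(B)\le mq+T\left(8q^{1/m}+2p^{-1/2}\right)$$

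*such that $S_j\cap A=\emptyset$ whenever no column of $A$ lies in $B$. In that case every minimizer of every convex step vanishes on $A$.*

The conclusion is deterministic, so it holds however the columns of $A$ depend on one another.

### 2.3 Selecting the Cardinality

Let $\theta$ bound the L2 norms of the rows of $W^*$; the choice $\theta=\lambda$ always works. Put $\kappa=1/2$ for LR and $\kappa=e^{-\lambda}/20$ for ISE. For $\delta\in(0,1)$, put

$$\gamma=2+\log(p/\delta)+k\log\big(p(2nk\theta+1)\big).$$

At each node we return the support of $\hat w(\hat s)$, where

$$\hat s=\min\big\{0\le s\le k:\ \kappa n\,[f(\hat w(s))-f(\hat w(k))]\le\gamma\big\}.\tag{3}$$

Like the information criteria of Dedieu et al. (2021) and Chen et al. (2023), this rule does not involve $\eta$.

## 3 Statistical Properties

### 3.1 Comparisons with Existing Work

| Estimator | Earlier upper bound | This paper |
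|---|---|---|
| L1 penalized LR | $e^{8\lambda}\eta^{-2}$ | $\Theta(e^{6\lambda}\eta^{-2})$ |
| L1 penalized ISE | $e^{6\lambda}\eta^{-2}$ | $\Theta(e^{6\lambda}\eta^{-2})$ |
| L1 constrained LR | $\lambda^2e^{8\lambda}\eta^{-4}$ | $\Omega(e^{6\lambda}\eta^{-2})$ and $O(\lambda^4e^{6\lambda}\eta^{-4})$ |
| Any sparse convex-greedy procedure | | $\Omega(e^{6\lambda}\eta^{-2})$ |
| L0-L2 LR | $\lambda^2e^{8\lambda}\eta^{-4}$ | $\Theta(e^{4\lambda}\eta^{-2})$ |
| L0-L2 ISE | $\lambda^4e^{8\lambda}\eta^{-4}$ | $\Theta(e^{4\lambda}\eta^{-2})$ |

*Table 1: Sample complexity divided by $\log p$, for fixed $k\ge3$ and large $p$. Earlier bounds are as tabulated by Dedieu et al. (2021).*

Lokhov et al. (2018), drawing on Santhanam and Wainwright (2012), place the optimal exponent between $1$ and $4$. They conclude from experiments that interaction screening attains the optimal scaling. Theorem 1 shows that it does not in the worst case. The failure found by Bento and Montanari (2009) concerns spurious edges and is repaired by thresholding. Ours concerns true edges that are never selected.

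Our main contributions are Proposition 1, Theorems 1 and 2, and the exponent $6$ for LR in Theorem 3. Theorem 4 and Proposition 2 use standard tools and supply the other side of the comparison.

**Connection with least-squares:** Nearly collinear pairs of columns are a known obstacle in sparse linear regression, and our hard models borrow that idea. Zhang, Wainwright, and Jordan (2017) use such pairs against coordinate-separable penalties. Kelner et al. (2021) prove lower bounds for the preconditioned Lasso. Celentano and Montanari (2022) bound the accuracy of convex penalties for Gaussian designs with $n$ proportional to $p$. Proposition 1 needs neither separability nor a Gaussian design. Its first step, that unselected columns do not affect a run, is the idea behind the sampling lemma of Gärtner and Welzl (2001).

### 3.2 Lower Bound for Convex and Greedy Estimators

Let $k\ge3$, $\lambda\ge k$ and $p\geq 2k$. A *hard model* consists of two disjoint cliques $U\ni u,v$ and $A\ni a,b$, each of size $k-1$, with all couplings equal to $\beta=(\lambda-2\eta)/(k-2)\ge1$. Four weak edges join the cliques and add

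$$\eta\,(z_u-z_v)(z_a-z_b)$$

to the log-probability. All other nodes are isolated. This model belongs to $\mathcal W$.

**Theorem 1.** *Let $M,T\ge1$. Suppose each node runs a convex-greedy procedure with at most $T$ convex steps, and $\mathbb E|S_j|\le M$ for every node $j$ and every model in $\mathcal W$. Then on some hard model the graph is recovered with probability at most*

$$C_k\sqrt T\,(M/p)^{1/(2k-2)}\exp\left(C_k\,n\,\eta^2e^{-6\lambda}\right).$$

*In particular, if $M\le p^{3/4}$, $T\le p^{1/(8k)}$ and $p\ge C_k$, recovery with probability $1/2$ requires $n\ge c_k\,e^{6\lambda}\eta^{-2}\log p$.*

The two exponents can be read off the model. Each of the events $z_u\ne z_v$ and $z_a\ne z_b$ has probability about $e^{-2\lambda}$. The weak edges act only when both occur, so the pair $(z_a,z_b)$ carries information of order $\eta^2e^{-4\lambda}$ about $z_U$. The single spin $z_a$ has a bias of order $\eta e^{-2\lambda}$, and only when $z_u\neq z_v$, so it carries $\eta^2e^{-6\lambda}$. By Proposition 1, only the second quantity is available to a convex-greedy procedure.

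For regularizers with the usual symmetries, dense solutions fail as well.

**Theorem 2.** *Take a hard model with $k=3$, and let $n\le\sqrt p$. Let $L$ be a regular loss at node $u$, which may depend on $y$. Let $R$ be proper, convex, and invariant under permutations and sign changes of the coordinates. With probability at least $1-Cp^{-1/5}\exp(Cn\eta^2e^{-6\lambda})$, every minimizer $w$ of $L(Xw)+R(w)$ has*

$$|w_\ell|\ge\min(|w_a|,|w_b|)$$

*for at least $\sqrt p$ non-neighbors $\ell$ of $u$. On this event no threshold on $w$ recovers the neighborhood of $u$.*

### 3.3 Upper Bound for L1 LR and L1 ISE

At node $j$ put $h=\langle w^*,z_{-j}\rangle$ and $\sigma^2=\mathbb E\,\phi'(z_jh)^2$. For ISE, $\sigma=1$. For LR, $\sigma\in[e^{-\lambda},1]$, and keeping track of $\sigma$ is what lowers the exponent from $8$ to $6$.

**Theorem 3.** *Let $W^*\in\mathcal W$ and $\tau=\log(2p^3/\delta)$. For either loss, with probability at least $1-\delta$, every solution of (1) at every node satisfies $\|\hat w-w^*\|_\infty<\eta/2$ in each of the following cases:*

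- *the penalized problem, with $\mu\in[6\sigma\sqrt{\tau/n},\,12\sigma\sqrt{\tau/n}]$ and $n\ge Ck^2(k^2+\eta^{-2})e^{6\lambda}\tau$;*
- *the constrained problem, with $n\ge C\lambda^4\eta^{-4}e^{6\lambda}\tau$.*

### 3.4 Upper Bound for L0-L2 LR and L0-L2 ISE

**Theorem 4.** *Let $W^*\in\mathcal W$ and $n>400\,e^{4\lambda}\eta^{-2}\gamma$. For either loss, with probability at least $1-\delta$, rule (3) returns the exact neighborhood of every node.*

**Proposition 2.** *Let $k\ge3$, $\lambda\ge3$ and $p\ge6$. For any estimator, there is a model in $\mathcal W$ whose graph it recovers with probability at most*

$$\frac{140\,n\eta^2e^{-4\lambda}+\log2}{\log(\lfloor p/2\rfloor-1)}.$$

The separation follows.

**Corollary 1.** *Let $k\ge3$, $\lambda\ge k$ and $p\ge C_k(e^{6\lambda}/\eta^2)^3$. Up to factors depending only on $k$, the number of samples needed to recover every graph in $\mathcal W$ with probability $1/2$ is:*

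- *$e^{6\lambda}\eta^{-2}\log p$ for L1 penalized LR and ISE, given the best penalty at each node among the powers of two in $[1/n,16]$ and the best pruning of the selected edges;*
- *$e^{4\lambda}\eta^{-2}\log p$ for L0-L2 LR and ISE with $\theta=\lambda$, which is optimal among all estimators.*

**Remark:** Some authors state their bounds in terms of $k\max_{i,j}|W^*_{ij}|$. Dedieu et al. use $\sqrt k$ times the largest L2 norm of a row. Both quantities dominate the width, and on a hard model both are at most $\lambda k/(k-2)$. In either normalization the convex exponent is at least $6(1-2/k)$ and the L0-L2 exponent is at most $4$. The gap therefore remains exponential for all $k\ge7$.

## 4 Further Work

Theorem 1 is not a computational lower bound, since (2) can be solved by enumerating supports in polynomial time for fixed $k$. It identifies what a faster method must do to keep the gain of (2). Such a method could score several new columns jointly, adapt its regularizer to unselected columns, or share information between nodes. We do not treat joint estimation of all rows, tuning over a continuum, or dense iterative methods such as that of Klivans and Meka (2017). Finding their exponents, and the size of the gap for larger alphabets, are natural next steps.

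# Supplementary Materials

## A Proof of Proposition 1

**Lemma 1.** *If $\alpha\in\mathbb R^n$ has at least $4\log p$ non-zero coordinates, then for every $r\in\mathbb R$,*

$$\nu(\langle\alpha,x\rangle\ge r)\le4\,\nu(\langle\alpha,x\rangle>r)+p^{-1/2}.$$

**Proof.** Discard the zero coordinates and change signs, so that $\alpha$ has $n_0\ge4\log p$ coordinates, all positive. By Hoeffding's inequality, the points with fewer than $n_0/4$ entries equal to $-1$ have measure at most $e^{-n_0/8}\le p^{-1/2}$. Every other point of $\{\langle\alpha,x\rangle\ge r\}$ has at least $n_0/4$ neighbors in the cube that lie in $\{\langle\alpha,x\rangle>r\}$. Each point of the cube has $n_0$ neighbors, so double counting gives the claim. ∎

Call an input $(x_c)_{c\in A}$ *quiet* if the procedure selects no node of $A$. If no input is quiet, then $q=1$ and we take $B$ to be the whole cube. Assume from now on that some input is quiet.

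**Step 1: All quiet inputs have the same transcript.** Suppose two quiet inputs have the same transcript so far. They then choose the same next step.

In a greedy step, both winners are the best index outside $S_j\cup A$, so they agree. In a convex step, both selected minimizers vanish on $A$, and the two objectives coincide on such vectors. Each selected vector therefore minimizes both objectives, and the fixed order forces the two vectors to be equal. The appended columns lie outside $A$, so they agree too. We call the common transcript the quiet transcript.

**Step 2: Greedy steps.** Let $B_0$ be the set of $x$ such that, for some $c\in A$, no quiet input has $x_c=x$. Then $\nu(B_0)\le mq$. A column outside $B_0$, placed at any position of $A$, belongs to some quiet input. It therefore loses to the winner at every greedy step of the quiet transcript.

**Step 3: Convex steps.** Take a convex step $(L,R)$ of the quiet transcript, with selected minimizer $w$. Since $w_A=0$, the vector $\alpha=-\nabla L(Xw)$ does not depend on the input. For $g\in\mathbb R^A$, let $\tilde g\in\mathbb R^{p-1}$ extend $g$ by $\tilde g_\ell=\langle\alpha,x_\ell\rangle$ for $\ell\notin A$. The set

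$$K=\{g\in\mathbb R^A:\ \tilde g\in\partial R(w)\}$$

is convex and does not depend on the input. Associate with each input the point $g=(\langle\alpha,x_c\rangle)_{c\in A}$. By the first order condition, $w$ is a minimizer for that input exactly when $g\in K$. In particular, quiet inputs have $g\in K$.

Suppose first that $g$ is interior to $K$. Then for some $t>0$ and every $w'$,

$$R(w')\ge R(w)+\langle\tilde g,w'-w\rangle+t\|w'_A\|_1,\qquad L(Xw')\ge L(Xw)-\langle\tilde g,w'-w\rangle .$$

Adding these shows that every minimizer vanishes on $A$. Every minimizer is then also a minimizer for the quiet inputs, so the least one is again $w$.

Suppose next that $g$ is not interior to $K$. Then some $\omega\ne0$ satisfies $\langle\omega,g'-g\rangle\le0$ for all $g'\in K$. Choose signs $\varepsilon_c$ with $\varepsilon_c\omega_c\ge0$. The open orthant

$$\{g':\ \varepsilon_c(g'_c-g_c)>0\ \text{ for all }c\in A\}$$

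misses $K$, so independent uniform columns land in it with probability at most $q$. That probability is a product of $m$ factors, and one of them is at most $q^{1/m}$. Hence some column $x_c$ lies in

$$B_\alpha=\bigcup_{\varepsilon=\pm1}\Big\{x:\ \nu\big(x':\varepsilon\langle\alpha,x'\rangle>\varepsilon\langle\alpha,x\rangle\big)\le q^{1/m}\Big\}.$$

Each of these two sets has the form $\{\varepsilon\langle\alpha,x\rangle\ge r\}$, with $\nu(\varepsilon\langle\alpha,x\rangle>r)\le q^{1/m}$. Lemma 1 gives $\nu(B_\alpha)\le8q^{1/m}+2p^{-1/2}$.

**Step 4: Conclusion.** Let $B$ be the union of $B_0$ and the at most $T$ sets $B_\alpha$. If no column of the input lies in $B$, then Steps 2 and 3 show, by induction, that the run follows the quiet transcript. ∎

## B Proofs of the Lower Bounds

### B.1 Preliminary results

**Lemma 2.** *In a hard model, put $\psi_c=\mathbb E[z_c\mid z_U]$ for $c\in A$. Then*

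$$\chi:=\max_{c\in A}\mathbb E\psi_c^2\le C_k\,\eta^2e^{-6\lambda}.$$

*Moreover, replacing $z_A$ by independent uniform spins gives a model in $\mathcal W$.*

**Proof.** Let $m=k-1$, $d_U=(z_u-z_v)/2$ and $d_A=(z_a-z_b)/2$. In an isolated clique, $d_A$ takes the values $0,1,-1$ with weights $1,\rho/2,\rho/2$, for some $\rho>0$. Each of the $2^{m-1}$ configurations with $d_A\ne0$ has at least $m-1$ disagreeing edges, while the two constant configurations have none. Hence

$$\rho\le2^{m-2}e^{-2(m-1)\beta}=2^{m-2}e^{4\eta-2\lambda}.\tag{4}$$

The weak edges multiply the weights by $e^{4\eta d_Ud_A}$, and the total weight becomes $Z=1+2\rho+\rho^2\cosh4\eta$. Therefore

$$P(d_U\ne0)=\frac{\rho(1+\rho\cosh4\eta)}{Z},\qquad\mathbb E[d_A\mid z_U]=\frac{\rho\sinh(4\eta d_U)}{1+\rho\cosh(4\eta d_U)}.$$

Flipping all spins of $A$ and then exchanging $a$ and $b$ preserves the model. This map negates $z_a+z_b$ and every other spin of $A$. So $\psi_a=-\psi_b=\mathbb E[d_A\mid z_U]$, and $\psi_c=0$ for the remaining $c\in A$. It follows that $\chi\le\rho^3\sinh^2(4\eta)$, and (4) gives the first claim.

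Summing out $z_A$ multiplies the relative weight of $\{z_u\ne z_v\}$ by $(1+\rho\cosh4\eta)/(1+\rho)\in[1,\cosh1]$. This lowers the coupling of $u$ and $v$ by at most $1/4$ and changes nothing else. Since $\beta\ge1$, the resulting model is in $\mathcal W$. ∎

Let $Y$ denote all columns outside $A$, and let $\psi_c^{(i)}$ be the value of $\psi_c$ in sample $i$. Given $Y$, the column $x_c$ has density $\prod_i(1+\psi_c^{(i)}x_i)$ with respect to $\nu$. By the Cauchy–Schwarz inequality, every set $B$ satisfies

$$P(x_c\in B\mid Y)\le\sqrt{\nu(B)\,\Lambda_c},\qquad\Lambda_c=\prod_{i=1}^n\big(1+(\psi_c^{(i)})^2\big),\qquad\mathbb E\Lambda_c\le e^{n\chi}.\tag{5}$$

### B.2 Proof of Theorem 1

We may assume $M\le p$. Label the nodes of the hard model uniformly at random, and condition on the labels of $U$. Apply Proposition 1 at node $u$ to the clique $A$, with $m=k-1$. The resulting $q$ and $B$ are functions of $Y$ and of the labels of $A$.

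Let $Q$ be the model in which $z_A$ is replaced by uniform spins. The law of $Y$ is the same under $Q$ as under the hard model. Under $Q$, the data are independent of the labels of $A$, and $Q\in\mathcal W$ by Lemma 2. Hence

$$\mathbb Eq=Q(S_u\cap A\ne\emptyset)\le\frac{mM}{p-m}\le\frac{2mM}p.$$

We have $q\le q^{1/m}$ and $p^{-1/2}\le(M/p)^{1/m}$. Jensen's inequality then gives $\mathbb E\,\nu(B)\le C_kT(M/p)^{1/m}$.

Return to the hard model. By Proposition 1, (5) and the Cauchy–Schwarz inequality,

$$P(a\in S_u)\le\sum_{c\in A}P(x_c\in B)\le m\sqrt{\mathbb E\,\nu(B)}\ e^{n\chi/2}.$$

Exchanging the two cliques gives the same bound for $P(u\in S_a)$. The edge $\{u,a\}$ can be output only if one of these two events occurs. By Lemma 2, the stated bound holds on average over labelings, and hence for some labeling.

For the last claim, the assumptions on $M$ and $T$ give $\sqrt T(M/p)^{1/(2k-2)}\le p^{-1/(16k)}$. ∎

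### B.3 Proof of Theorem 2

We may assume that $p$ is large. The $N=p-4$ isolated nodes have independent columns of law $\nu$. Let $\nu_N$ be their empirical measure.

We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor 1993). For open halfspaces $H\subset\mathbb R^n$, which have VC dimension $n+1$, it states that

$$P\Big(\exists H:\ \nu(H)-\nu_N(H)>t\sqrt{\nu(H)}\Big)\le4(2N+1)^{n+1}e^{-Nt^2/4}.$$

Take $t^2=Cp^{-1/2}\log p$. With probability at least $1-1/p$, all $H$ satisfy $\nu(H)\le2\nu_N(H)+t^2$. Fix $Y$ in this event.

**Extreme columns.** Let $-\alpha$ be a gradient of $L$. Call $x$ *extreme for $\alpha$* if fewer than $\sqrt p$ isolated nodes $\ell$ have $|\langle\alpha,x_\ell\rangle|>|\langle\alpha,x\rangle|$. The extreme columns form a set $\{|\langle\alpha,x\rangle|\ge r\}$, where each halfspace $\{\pm\langle\alpha,x\rangle>r\}$ contains fewer than $\sqrt p$ isolated columns. By Lemma 1, this set has measure at most $Cp^{-2/5}$.

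Let $\mathcal E$ be the set of pairs $(x_a,x_b)$ for which some minimizer violates the conclusion. For each such pair fix one such minimizer $w$; it has $w_a,w_b\ne0$. Put $\alpha=-\nabla L(Xw)$ and $g=X^T\alpha\in\partial R(w)$.

Invariance of $R$ gives $\langle g,\Pi w\rangle\le\langle g,w\rangle$ for every signed permutation $\Pi$. So $g_\ell w_\ell\ge0$ for all $\ell$, and $|g_\ell|>|g_c|$ implies $|w_\ell|\ge|w_c|$. Consequently $x_a$ and $x_b$ are both extreme for $\alpha$.

**Comparing two pairs.** Take two pairs in $\mathcal E$, and mark the objects of the second with primes. Let a bar denote taking absolute values in coordinates $a$ and $b$. Sign invariance gives $\bar g\in\partial R(\bar w)$ and $\bar g'\in\partial R(\bar w')$. Monotonicity of $\nabla L$ and of $\partial R$ gives

$$\langle\alpha-\alpha',Xw-X'w'\rangle\le0\le\langle\bar g-\bar g',\bar w-\bar w'\rangle .$$

Subtract the right side from the left. The coordinates outside $\{a,b\}$ cancel, leaving

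$$\sum_{c\in\{a,b\}}\Big(|g_c||w'_c|-\langle\alpha,x'_c\rangle w'_c+|g'_c||w_c|-\langle\alpha',x_c\rangle w_c\Big)\le0 .$$

Suppose no $x'_c$ is extreme for $\alpha$ and no $x_c$ is extreme for $\alpha'$. Then $|\langle\alpha,x'_c\rangle|<|g_c|$ and $|\langle\alpha',x_c\rangle|<|g'_c|$, so the sum is positive, a contradiction. Thus, of any two pairs in $\mathcal E$, one contains a column that is extreme for the vector $\alpha$ of the other.

Draw two pairs independently, given $Y$. The last statement and (5) yield

$$P(\mathcal E\mid Y)^2\le2\,P(\mathcal E\mid Y)\sum_{c\in\{a,b\}}\sqrt{Cp^{-2/5}\Lambda_c}.$$

Divide by $P(\mathcal E\mid Y)$ when it is positive, and average over $Y$. We obtain $P(\mathcal E)\le1/p+Cp^{-1/5}e^{n\chi/2}$, and Lemma 2 finishes the proof. ∎

### B.4 Proof of Proposition 2

Let $P_0$ consist of $\lfloor p/2\rfloor$ disjoint edges of weight $\lambda-2\eta$. For $2\le i\le\lfloor p/2\rfloor$, let $P_i$ add the four weak edges between the first edge $U$ and the $i$th edge $A$. These models lie in $\mathcal W$ and have distinct graphs.

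In the notation of Lemma 2 with $m=2$, we have $Z\ge(1+\rho)^2$ and $\mathbb E_{P_i}[d_Ud_A]=\rho^2\sinh(4\eta)/Z$. By (4),

$$\mathrm{KL}(P_i\|P_0)=4\eta\,\mathbb E_{P_i}[d_Ud_A]-\log\frac Z{(1+\rho)^2}\le4\eta\rho^2\sinh4\eta\le140\,\eta^2e^{-4\lambda}.$$

The mutual information between a uniform index $i$ and the $n$ samples is at most $n$ times this bound. Fano's inequality gives the claim. ∎

## C Proofs of the Upper Bounds

Fix a node $j$. Given $z_{-j}$, the spin $z_j$ equals $\pm1$ with probability $e^{\pm h}/(2\cosh h)$, where $|h|\le\lambda$. For $\Delta=w-w^*$, write $t=\langle\Delta,z_{-j}\rangle$ and $r=\|\Delta\|_\infty$, and let $\ell$ satisfy $|\Delta_\ell|=r$. As in Klivans and Meka (2017), we bound $|t|$ from below using the conditional randomness of $z_\ell$.

### C.1 Proof of Theorem 3

Write $\phi'$ and $\phi''$ for the derivatives at $z_jh$.

- For LR, $z_j\phi'=\tanh h-z_j$ and $\phi''=\operatorname{sech}^2h$, so $\sigma^2=\mathbb E\phi''\ge e^{-2\lambda}$.
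- For ISE, $-\phi'=\phi''=e^{-z_jh}$, so $\sigma^2=1$ and $\mathbb E[\phi''\mid z_{-j}]=\operatorname{sech}h$.

In both cases $\mathbb E[z_j\phi'\mid z_{-j}]=0$, $\ \mathbb E(\phi'')^2\le\sigma^2$ and $\mathbb E\phi''\ge e^{-\lambda}\sigma$.

**Lemma 3.** *For both losses, $\mathbb E[\phi''t^2]\ge e^{-3\lambda}\sigma r^2$.*

**Proof.** Condition on all spins except $z_j$ and $z_\ell$. Let $P_{\pm\pm}$ be the conditional law of $(z_j,z_\ell)$, and let $\pi_\pm$ be the conditional mean of $\phi''\mathbf 1\{z_\ell=\pm1\}$. Then

$$\pi_\pm=\frac4{1/P_{+\pm}+1/P_{-\pm}}\ \text{ for LR},\qquad\pi_\pm=2\sqrt{P_{+\pm}P_{-\pm}}\ \text{ for ISE}.$$

Flipping $z_\ell$ changes a probability by a factor at most $e^{2\lambda}$, so $\pi_+/\pi_-\in[e^{-2\lambda},e^{2\lambda}]$. The two values $t_\pm$ of $t$ differ by $2r$. Hence

$$\pi_+t_+^2+\pi_-t_-^2\ge\frac{4\pi_+\pi_-}{\pi_++\pi_-}\,r^2\ge e^{-2\lambda}(\pi_++\pi_-)\,r^2 .$$

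Take expectations and use $\mathbb E\phi''\ge e^{-\lambda}\sigma$. ∎

Put $\xi=3\sigma\sqrt{\tau/n}$ and $\zeta=3e^{3\lambda}\sqrt{\tau/n}$. Each entry of $\nabla f(w^*)$ and of $\nabla^2f(w^*)$ is an average of independent terms with variance at most $\sigma^2$, each within $2e^\lambda\sigma$ of its mean. Over all nodes there are at most $p^3$ entries. By Bernstein's inequality and $n\ge e^{2\lambda}\tau$, with probability at least $1-\delta$ every entry is within

$$\sqrt{2\sigma^2\tau/n}+\frac{4e^\lambda\sigma\tau}{3n}\le\xi$$

of its mean. We work on this event, where in particular $\|\nabla f(w^*)\|_\infty\le\xi$.

Let $G=f(w)-f(w^*)-\langle\nabla f(w^*),\Delta\rangle\ge0$. Both losses satisfy $\phi''(x+x')\ge e^{-2|x'|}\phi''(x)$. As in Vuffray et al. (2016), we use

$$\int_0^1(1-s)e^{-sx}\,ds=\frac{e^{-x}-1+x}{x^2}\ge\frac1{2+x}\qquad(x>0).$$

Taylor's formula, the bound $|t|\le\|\Delta\|_1$ and Lemma 3 then give

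$$(2+2\|\Delta\|_1)\,G\ \ge\ \Delta^T\nabla^2f(w^*)\Delta\ \ge\ \xi\left(r^2/\zeta-\|\Delta\|_1^2\right).\tag{6}$$

**Constrained problem.** A solution has $\|\Delta\|_1\le2\lambda$ and $G\le\xi\|\Delta\|_1$. By (6),

$$r^2\le\zeta\,(3\|\Delta\|_1^2+2\|\Delta\|_1)\le16\lambda^2\zeta .$$

This is below $\eta^2/4$ for the stated $n$.

**Penalized problem.** Let $I$ be the support of $w^*$. Since $2\xi\le\mu\le4\xi$, a solution has

$$0\le G\le\tfrac32\mu\|\Delta_I\|_1-\tfrac12\mu\|\Delta_{I^c}\|_1 .$$

So $\|\Delta\|_1\le4kr$ and $G\le6\xi kr$. By (6), $r^2/\zeta\le64k^2r^2+12kr$. For the stated $n$ we have $\zeta\le1/(128k^2)$, and then $r\le24k\zeta<\eta/2$. ∎

### C.2 Proof of Theorem 4

We use the classical exponential moment argument for likelihood ratios (Wong and Shen 1995), adapted so that it also covers ISE. Put

$$V=\phi(z_j(h+t))-\phi(z_jh),\qquad D(w)=\tfrac1{200}\,e^{-4\lambda}\min(r^2,1).$$

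**Lemma 4.** *For both losses and every $w$, $\ \mathbb Ee^{-\kappa V}\le e^{-D(w)}$.*

**Proof.** Let $\omega=\min(t^2,1)$. We first show that

$$\mathbb E[e^{-\kappa V}\mid z_{-j}]\le1-e^{-2\lambda}\omega/100.\tag{7}$$

For LR, the left side equals

$$\frac{\cosh(h+t/2)}{\sqrt{\cosh h\,\cosh(h+t)}}=\left(1+\frac{\sinh^2(t/2)}{\cosh^2(h+t/2)}\right)^{-1/2}\le\left(1+e^{-2\lambda}\tanh^2(t/2)\right)^{-1/2}.$$

Then (7) follows from $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$ and $\tanh^2(t/2)\ge\omega/5$.

For ISE, we have $V\ge\tilde V:=e^{-z_jh}\big(\min(e^{-z_jt},e)-1\big)$. Given $z_{-j}$,

$$\mathbb E\tilde V=\frac{e^{-|t|}+\min(e^{|t|},e)-2}{2\cosh h}\ge0.35\,e^{-\lambda}\omega,\qquad\mathbb E\tilde V^2\le(e-1)^2\omega\le3\omega .$$

Since $|\kappa\tilde V|\le1$, we have $e^{-\kappa\tilde V}\le1-\kappa\tilde V+\kappa^2\tilde V^2$. With $\kappa=e^{-\lambda}/20$, this gives (7).

Finally, condition on all spins except $z_\ell$. One of its two values makes $|t|\ge r$, and that value has probability at least $e^{-2\lambda}/2$. So $\mathbb E\omega\ge e^{-2\lambda}\min(r^2,1)/2$, and the lemma follows from (7). ∎

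Consider the $k$-sparse vectors whose entries are multiples of $1/(nk)$ in $[-\theta,\theta]$. There are at most $(p(2nk\theta+1))^k$ of them. By Lemma 4, Markov's inequality and a union bound, with probability at least $1-\delta$ every such $w'$ at every node satisfies

$$\kappa nf(w')\ge\Gamma:=\kappa nf(w^*)+nD(w')-\gamma+2 .$$

Any $w$ with $\|w\|_0\le k$ and $\|w\|_2\le\theta$ is within L1 distance $1/n$ of such a $w'$, and then $n|D(w)-D(w')|\le1$. We also have $\kappa nf(w)\ge\Gamma-1$. For LR this holds because $\phi$ is $2$-Lipschitz. For ISE it holds because $f(w)\ge(1-1/n)f(w')$ and $\Gamma\le n$. Hence, for all such $w$,

$$\kappa n\,[f(w)-f(w^*)]\ge nD(w)-\gamma.\tag{8}$$

Let $s^*=\|w^*\|_0$. By (8),

$$f(\hat w(s^*))\le f(w^*)\le f(\hat w(k))+\gamma/(\kappa n),$$

so $\hat s\le s^*$. On the other hand, (3) and $f(\hat w(k))\le f(w^*)$ give $\kappa n[f(\hat w(\hat s))-f(w^*)]\le\gamma$. By (8) again, $nD(\hat w(\hat s))\le2\gamma$.

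The assumption on $n$ now yields $\|\hat w(\hat s)-w^*\|_\infty<\eta$. The support of $\hat w(\hat s)$ thus contains all $s^*$ neighbors and has at most $s^*$ elements. ∎

### C.3 Proof of Corollary 1

The upper bounds follow from Theorems 3 and 4 with $\delta=1/2$. The interval for $\mu$ in Theorem 3 contains a power of two in $[1/n,16]$, and $\gamma=O(k\log p)$ when $n\le p$. Proposition 2 gives the lower bound for all estimators.

It remains to prove the L1 lower bound. Let $n\le c_ke^{6\lambda}\eta^{-2}\log p$, so that $n\le\sqrt p$. If $n<4\log p$, Proposition 2 rules out recovery. Otherwise both losses are regular. Running the whole grid with lexicographic tie-breaking is a convex-greedy procedure with $T=O(\log p)$ and $M\le T(n+1)\le p^{3/4}$, so Theorem 1 applies. By the last sentence of Proposition 1, the conclusion does not depend on which minimizers a solver returns. ∎

## References

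Anthony, M.; and Shawe-Taylor, J. 1993. A result of Vapnik with applications. *Discrete Applied Mathematics*.

Bento, J.; and Montanari, A. 2009. Which graphical models are difficult to learn? *NeurIPS*.

Bresler, G. 2015. Efficiently learning Ising models on arbitrary graphs. *STOC*.

Celentano, M.; and Montanari, A. 2022. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*.

Chen, X.; et al. 2023. Reconstruct Ising model with global optimality via SLIDE. arXiv:2310.09257.

Dedieu, A.; Lázaro-Gredilla, M.; and George, D. 2021. Sample-efficient L0-L2 constrained structure learning of sparse Ising models. *AAAI*. arXiv:2012.01744.

Gärtner, B.; and Welzl, E. 2001. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*.

Jalali, A.; Johnson, C.; and Ravikumar, P. 2011. On learning discrete graphical models using greedy methods. *NeurIPS*.

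Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2021. On the power of preconditioning in sparse linear regression. *FOCS*.

Klivans, A.; and Meka, R. 2017. Learning graphical models using multiplicative weights. *FOCS*.

Lokhov, A. Y.; Vuffray, M.; Misra, S.; and Chertkov, M. 2018. Optimal structure and parameter learning of Ising models. *Science Advances*.

Ravikumar, P.; Wainwright, M. J.; and Lafferty, J. 2010. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics*.

Rigollet, P.; and Hütter, J.-C. 2017. *High Dimensional Statistics*. MIT lecture notes.

Santhanam, N.; and Wainwright, M. J. 2012. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*.

Vuffray, M.; Misra, S.; Lokhov, A. Y.; and Chertkov, M. 2016. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.

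Wong, W. H.; and Shen, X. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.

Wu, S.; Sanghavi, S.; and Dimakis, A. G. 2019. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.

Zhang, Y.; Wainwright, M. J.; and Jordan, M. I. 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*.
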